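# What Discarded Heads Leave Behind: Progressive Training Makes Sharpness Quadratic in Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

ProgFed grows a network one block at a time, supervises each sub-model through a temporary head, and discards that head at the next stage. Since the last stage is ordinary end-to-end training, one may expect the heads to leave no trace. We show that they change how the curvature of the final model scales with the depth $S$. For orthogonally initialized linear networks with zero-initialized heads, whitened data and a target of norm $\sigma$, end-to-end gradient flow reaches the asymptotically smallest sharpness, $\sigma^2S$. Progressive training reaches the same function with sharpness $\sigma^2S^2/2$. We also determine the law for gradient descent with step size $\eta$. It has a plateau at $1/\eta$, half of the usual stability threshold. Quadratic lower bounds extend to linear networks with arbitrary losses and non-whitened data, to ReLU networks trained with margin losses, and to random heads. With zero-initialized heads, warming up the new layers restores linear sharpness, but only if the warm-up is almost complete.

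## 1. Introduction

Federated training is expensive because every round moves a model between a server and its clients. ProgFed (Wang et al., 2022) lowers this cost by starting with a shallow part of the network. Each stage appends a block and a new head, trains the resulting sub-model, and hands only the blocks to the next stage. The last stage trains the full model.

Existing analyses treat this procedure as a sequence of partial updates to one smooth objective (Wang et al., 2022; Szlendak et al., 2023). They bound gradient norms or optimization errors in terms of smoothness constants fixed in advance. However, a deep network has many minimizers that compute the same function, and their curvatures differ without bound. The curvature determines which step sizes are stable and how quickly the model adapts to new data. We therefore ask:

> *Does the final end-to-end stage erase the effect of the discarded heads? If not, what do they leave behind?*

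Fitting a fresh head enlarges every block below it, and the enlargement remains when the head is removed. We measure the accumulated effect through the sharpness, which at a least-squares minimizer is the largest Hessian eigenvalue. Table 1 gives an overview.

**Table 1.** Sharpness after gradient flow for a linear network with $S$ orthogonally initialized blocks, on whitened scalar regression with a target of norm one.

| Head initialization | End-to-end | Progressive | Progressive with warm-up |
|---|---|---|---|
| Zero | $\sim S$ | $\sim S^2/2$ | $\sim 2S$ if the warm-up is complete |
| Gaussian, large width | $O(S)$ | $\Omega(S^2)$ | $\Omega(S^2)$ |

The paper makes the following contributions.

- We give the exact asymptotic sharpness of progressive gradient descent on whitened linear regression, uniformly in the step size (Theorem 3.3). For scalar outputs the condition number can be $\Theta(S^2)$, against $O(\log S)$ for end-to-end training (Corollary 3.4).
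- We prove quadratic lower bounds for linear networks with general data and losses, with an optimal constant (Theorem 4.1), and for ReLU networks with margin losses (Theorem 4.2).
- We characterize the warm-up schedules that restore linear sharpness (Theorem 4.3), and show that warm-up cannot do so when the heads are random (Theorem 4.4).

## 2. Related Work

**Progressive training.** ProgFed builds on progressive growing (Karras et al., 2018). Its convergence bound uses step sizes that depend on the alignment between sub-model and full-model gradients. Szlendak et al. (2023) criticize that analysis and study a randomized coordinate method, which has no temporary heads. Neither work identifies the minimizer that is reached.

**Growth and curvature.** Caillon and Cerisara (2021) report experimentally that grown networks reach flatter minima. Ramasinghe et al. (2026) add depth gradually, avoiding jumps in the network function, to control curvature in transformers. We study growth that discards the head, and find the opposite effect.

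**Sharpness of linear networks.** The closest results concern end-to-end training. For whitened data, Mulayoff and Michaeli (2020, Theorem 1) show that the least sharpness of a minimizer is, in our normalization, $(S+1)\sigma^{2S/(S+1)}\sim\sigma^2S$. They also show that gradient flow from the identity selects flattest minima. For scalar regression with general data, Marion and Chizat (2024) prove that gradient flow from small or residual initialization ends within a depth-independent factor of the least sharpness. We show that progressive training loses this bias by a factor proportional to the depth. Our main theorem gives the leading constant and covers finite step sizes.

**Step size and curvature.** Gradient descent often drives the sharpness to $2/\eta$ (Cohen et al., 2021). Our plateau at $1/\eta$ involves no instability. The corresponding normalization of the features, $\eta B^\top B\approx I$, appears in the analysis of meta-learning by Collins et al. (2022), who impose it at initialization and control it during training.

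**Tools.** We use the decoupling into singular modes of Saxe et al. (2014) and the conservation laws of Arora et al. (2018) and Du et al. (2018). Identity blocks with a zero head were analyzed for end-to-end training by Wu et al. (2019). Our ReLU proof adapts the margin monotonicity argument of Lyu and Li (2020) and chains it across stages.

## 3. The Sharpness of Progressive Training

### 3.1. Training Procedure

**Model structure.** Following Wang et al. (2022), the sub-model of stage $s$ is

$$\mathcal M^s=G_s\circ E_s\circ\dots\circ E_1 .$$

We take $E_i(h)=\phi(W_ih)$ and $G_s(h)=V_sh$, with inputs in $\mathbb R^d$ and outputs in $\mathbb R^k$. The activation $\phi$ is the identity except in Section 4.2.

**Stages.** Stage $s$ inherits $W_1,\dots,W_{s-1}$, initializes $W_s$ and $V_s$, and trains all of them. With *warm-up*, the inherited blocks are frozen during the first part of the stage. Unless stated otherwise, there is no warm-up and each stage runs to convergence. The *end-to-end* baseline trains $\mathcal M^S$ directly from the same initial blocks and final head.

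**Optimizer.** We analyze gradient descent with step size $\eta$, and write $\eta=0$ for gradient flow. Gradient descent on the average client loss is ProgFed with full participation and one full-batch local step, however the data are split.

### 3.2. Sharpness Analysis

**Notation.** Let $\|\cdot\|_n$ be the root mean square over the $n$ training inputs, let $\Sigma$ be their second-moment matrix, and let $W_{j:i}=W_j\cdots W_i$. The *sharpness* at parameters $\mathbf x$ is

$$\lambda(\mathbf x)=\sup_{\|\xi\|=1}\|\partial_\xi\mathcal M(\cdot,\mathbf x)\|_n^2,$$

where $\partial_\xi$ is the one-sided directional derivative in the parameters. For smooth models this is the top eigenvalue of the tangent kernel. For a linear network at a global minimizer of $\frac12\|\mathcal M-y\|_n^2$, it equals the top Hessian eigenvalue. We write $\lambda_s$ for its value at the end of stage $s$ and $\lambda_S^{\rm e2e}$ for the baseline. Asymptotics are for $S\to\infty$ with the data fixed.

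**Assumption 3.1 (Isometric start).** The blocks are linear and start as arbitrary orthogonal $d\times d$ matrices. The heads start at zero.

**Assumption 3.2 (Whitened regression).** We have $\Sigma=I$ and use the square loss. Up to a constant, it equals $\frac12\|V_sW_{s:1}-\Phi\|_F^2$ for a matrix $\Phi$. We assume $\sigma:=\|\Phi\|_2>0$.

Let $\psi:[0,\infty)\to[0,1)$ be the inverse of

$$\Psi(\rho)=\rho-\log(1-\rho).$$

It is increasing and concave, with $\psi(y)\sim y/2$ as $y\to0$ and $\psi(y)\to1$ as $y\to\infty$.

**Theorem 3.3.** *Let Assumptions 3.1 and 3.2 hold, and fix $\delta\in(0,1)$. For all large $S$ and all $0\le\eta\le(1-\delta)/(\sigma^2S)$, every stage and the baseline converge to global minimizers. Uniformly in $\eta$:*

- *End-to-end training gives $\lambda_S^{\rm e2e}=(1+o(1))\,\sigma^2S$.*
- *Progressive training gives*

$$\lambda_S=(1+o(1))\left(\sigma^2S+\frac{\psi(\eta\sigma^2S^2)}{\eta}\right),\tag{1}$$

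*where the fraction is read as $\sigma^2S^2/2$ at $\eta=0$.*

The first term of (1) is unavoidable at depth $S$. The second is due to the discarded heads. It gives three regimes:

$$\lambda_S\sim\begin{cases}\sigma^2S^2/2,&\eta\ll S^{-2},\\ 1/\eta,&S^{-2}\ll\eta\ll S^{-1},\\ (1+c)/\eta,&\eta\sigma^2S\to c\in(0,1).\end{cases}$$

The intuition is as follows. If the blocks amplify squared norms by $P$, a fitted head has squared norm $\sigma^2/P$. Gradient flow adds this amount to the squared norm of each of the $s$ blocks. This raises $P$ by about $s\sigma^2$, and summing over stages gives $\sigma^2S^2/2$. With a finite step size, the growth stops at $\eta P=1$. There a zero head is fitted in one step, and the blocks receive no gradient during that step.

The discarded heads also affect the small eigenvalues. Let $\kappa$ be the ratio of the largest to the smallest nonzero Hessian eigenvalue at the final minimizer.

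**Corollary 3.4.** *In Theorem 3.3, let $k=1$ and $d\ge2$. The smallest nonzero Hessian eigenvalue is $\Theta(1)$ after progressive training and $\Omega(S/\log S)$ after end-to-end training. Hence*

$$\kappa_S=\Theta(\min\{S^2,1/\eta\}),\qquad \kappa_S^{\rm e2e}=O(\log S).$$

Linearized gradient descent has best contraction factor $(\kappa-1)/(\kappa+1)$ over constant step sizes. In this sense, refitting after a small change of target is slower by a factor $\Omega(S/\log S)$ for every $\eta$ in the theorem, and by $\Omega(S^2/\log S)$ when $\eta=O(S^{-2})$.

Wang et al. (2022) compare the two methods through a common global smoothness constant and obtain iteration bounds within a factor of two. Corollary 3.4 shows that the actual local rates admit no depth-independent comparison.

## 4. Extensions

All results in this section concern continuous-time training.

### 4.1. General Data and Losses

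Without whitening the modes do not decouple, but a determinant argument still applies. We allow any smooth loss of the product $V_sW_{s:1}$. The loss may switch finitely often within a stage, as it does when clients are sampled, and stages may have any length.

**Theorem 4.1.** *Let Assumption 3.1 hold and let $\Sigma\succ0$.*

- *If every stage ends with $\|\mathcal M^s\|_n\ge\sigma>0$, then*

$$\limsup_{S\to\infty}\frac{\lambda_S}{S^2}\ge\frac{\sigma^2}{2d},\qquad \max_{s\le S}\lambda_s=\Omega\Big(\frac{S^2}{\log S}\Big).$$

- *End-to-end training satisfies $\lambda\le\|\Sigma\|_2\big(1+2S\|V_SW_{S:1}\|_2^2\big)$ at all times.*

The constant $1/(2d)$ is optimal, by Theorem 3.3 with $\Phi=\sigma I/\sqrt d$.

### 4.2. ReLU Networks

Let $\phi$ be the ReLU and let the hidden width be $m$. Heads start at zero. Blocks after the first start at the identity, so appending one preserves the features (Chen et al., 2016).

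A *margin* $\mathcal U$ is a minimum of finitely many linear functionals of the training outputs, scaled so that $\mathcal U(\mathcal M)\le\|\mathcal M\|_n$. Examples are the mean classification margin, the smallest margin of any example, and the smallest mean margin of any client.

Put $F=\mathcal U(\mathcal M^s)$. Each stage minimizes the hinge loss $(\sigma-F)_+$ by following $\dot{\mathbf x}\in\partial F(\mathbf x)$ until $F=\sigma$. Here $\partial$ is the Clarke subdifferential.

**Theorem 4.2.** *Suppose some head has positive margin on the initial features of the first block. Then, along every trajectory, each stage ends in finite time and*

$$\lambda_S\ge(1-o(1))\,\frac{\sigma^2S^2}{2m}.$$

The task does not force this growth. Padding the first-stage model with identity blocks gives a depth-$S$ network with the same margin and sharpness $O(S)$.

### 4.3. Warm-up

Wang et al. (2022) found warm-up helpful in federated experiments. Suppose the warm-up of stage $s$ ends when $\|\mathcal M^s\|_n^2=(1-\omega_s)\sigma^2$, where $\omega_s\in[0,1]$. Thus $\omega_s=1$ means no warm-up, and $\omega_s=0$ means warm-up to convergence.

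**Theorem 4.3.** *Let Assumptions 3.1 and 3.2 hold with $k=1$. Then*

$$\lambda_S=\Theta\Big(S+\sum_{s\le S}s\,\omega_s\Big).$$

*If $\omega_s\equiv\omega>0$, then $\lambda_S\sim\omega\sigma^2S^2/2$. If $\omega_s\equiv0$, then $\lambda_S\sim2\sigma^2S$.*

A warm-up that does a fixed fraction of the work therefore changes only the constant. Linear sharpness requires the average of $s\omega_s$ to stay bounded.

### 4.4. Random Heads

ProgFed draws its heads at random. Consider linear blocks of width $m$, where $W_1$ starts with orthonormal columns and the other blocks start orthogonal. The heads are independent, with $\mathcal N(0,\beta^2/m)$ entries for a fixed $\beta>0$.

**Theorem 4.4.** *Let Assumption 3.2 hold with $k=1$. Fix $S$ and any finite warm-up durations. With probability tending to one as $m\to\infty$, both methods converge to global minimizers, and*

$$\lambda_S\ge\frac{\beta^2}{2}\min\Big\{1,\frac{\sigma^2}{(\beta+\sqrt2)^2}\Big\}S^2,\qquad \lambda_S^{\rm e2e}\le C(\sigma,\beta)\,S.$$

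The mechanism differs from that for zero heads. Each random head makes the blocks write a copy of the target into a new direction of feature space. The copies accumulate even if the old blocks are frozen.

## 5. Discussion

For the linear models in Table 1, linear sharpness is obtained by combining zero-initialized heads with an almost complete warm-up. Neither measure suffices alone.

The results have limits. They are asymptotic in the number of stages, whereas the ProgFed experiments use at most eight. They do not cover normalization layers, weight decay, or multiple local steps on heterogeneous clients. For ReLU networks we treat margin losses rather than cross-entropy, and we do not prove that end-to-end training finds a model of sharpness $O(S)$. We make no claim about generalization, since the two minimizers in Theorem 3.3 compute the same function.

## 6. Conclusion

Temporary heads have a lasting effect on a progressively trained network. Each one raises the curvature, and the final end-to-end stage does not undo the increase. In the settings studied here, the accumulated effect is at least quadratic in the depth, unless it is capped by the step size or removed by zero heads with thorough warm-up.

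## A. Proofs for Whitened Regression

### A.1. Reduction to Scalar Modes

Orthogonal changes of basis in the layers commute with gradient descent and preserve the Hessian spectrum. We may therefore assume that all blocks start at $I$ and that $\Phi$ is diagonal, with entries $\sigma=\sigma_1\ge\sigma_2\ge\dots\ge0$. All matrices then stay diagonal, and the diagonal positions, called *modes*, evolve independently. Modes with target zero do not move.

Consider one mode, with target again denoted by $\sigma>0$, blocks $a_1,\dots,a_s$ and head $v$. Put

$$p=\prod_i a_i^2,\qquad F=v\sqrt p,\qquad r=\sigma-F,\qquad Q=\sum_i a_i^{-2}.$$

Let $P_s$ be the value of $p$ at the end of stage $s$, with $P_0=1$. If all $a_i\ge1$, the AM–GM inequality gives

$$s\,p^{-1/s}\le Q\le s.\tag{2}$$

With $w=\eta rF$ and $g=\prod_i(1+w/a_i^2)$, a gradient step is

$$a_i\leftarrow a_i(1+w/a_i^2),\qquad v\leftarrow v+\eta r\sqrt p,\qquad F\leftarrow(F+\eta pr)\,g.\tag{3}$$

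It changes the squares by

$$\Delta(a_i^2)=2w+w^2/a_i^2,\qquad \Delta(v^2)=2w+(\Delta v)^2.\tag{4}$$

At a global minimizer the Hessian is $J^\top J$, where $J$ is the Jacobian of $V_SW_{S:1}$. With $B_i=V_SW_{S:i+1}$,

$$JJ^\top:\ R\mapsto R\,W_{S:1}^\top W_{S:1}+\sum_{i=1}^SB_iB_i^\top R\,W_{i-1:1}^\top W_{i-1:1}.\tag{5}$$

Let $\Pi_i^{[j]}$ be the final value of $a_1^2\cdots a_i^2$ in mode $j$. The matrix units are eigenvectors of (5), so the nonzero Hessian eigenvalues are

$$\Lambda_{jl}=\Pi_S^{[l]}+\sigma_j^2\sum_{i=1}^S\frac{\Pi_{i-1}^{[l]}}{\Pi_i^{[j]}},\qquad j\le k,\ l\le d.\tag{6}$$

The sum is omitted when $j$ exceeds the rank of $\Phi$. In particular, $\Lambda_{11}=p+\sigma^2Q$, evaluated in the first mode.

### A.2. Proof of Theorem 4.3

**Lemma A.1.** *Under gradient flow with warm-up parameters $\omega_s$, every stage converges, the blocks are nondecreasing, and $P_S=\Theta(S+\sum_{s\le S}s\omega_s)$. If $\omega_s\equiv\omega>0$, then $P_S\sim\omega\sigma^2S^2/2$. If $\omega_s\equiv0$, then $P_S\sim\sigma^2S$.*

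*Proof.* Let $Q'$ be the sum of $a_i^{-2}$ over the blocks currently being trained. For those blocks,

$$\tfrac{d}{dt}a_i^2=\tfrac{d}{dt}v^2=2rF,\qquad \dot r=-(p+F^2Q')\,r.$$

Thus $r$ stays positive, the blocks are nondecreasing, and $r\to0$ because $p\ge1$. Since $v^2\le\sigma^2/P_{s-1}$, all variables converge.

We have $dp=pQ'\,d(v^2)$ and $d(F^2)=p(1+v^2Q')\,d(v^2)$. Hence

$$P_s-P_{s-1}=\int_0^{\sigma^2}\frac{d(F^2)}{1/Q'+v^2}.\tag{7}$$

The integrand is at most $1$ during warm-up and at most $s$ afterwards. So (7) is at most $\sigma^2(1-\omega_s+s\omega_s)$, which gives all the upper bounds. In particular $P_s=O(s^2)$, and (2) gives $Q=(1-o(1))s$ throughout stage $s$.

For the lower bounds, note that $1/Q'\le a_s^2=1+v^2$. The integrand is therefore at least $1/(1+2\sigma^2/P_{s-1})$. This shows first that $P_s\to\infty$, and then that the integrand is at least $1-o(1)$. Consequently $P_s\ge(1-o(1))\sigma^2s$ and $v^2\le(1+o(1))/s$.

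After warm-up, the integrand is thus at least $(1-o(1))s/2$. This proves the general claim and the case $\omega_s\equiv0$. If $\omega_s\equiv\omega>0$, we now know that $P_s=\Omega(s^2)$. Then $v^2=O(s^{-2})$, and the integrand after warm-up is $(1-o(1))s$. Summing (7) finishes the proof. ∎

For $k=1$, the largest eigenvalue in (6) is $\Lambda_{11}=P_S+(1-o(1))\sigma^2S$. Theorem 4.3 follows. ∎

### A.3. Proof of Theorem 3.3

From now on there is no warm-up. We treat the early stages by comparison with the flow and the later stages by a direct estimate.

**Lemma A.2.** *Fix $s_0$. For all small $\eta$, the first $s_0$ stages converge to $F=\sigma$ with nondecreasing blocks. Their end points tend to those of the flow as $\eta\to0$.*

*Proof.* We induct on the stage. Suppose $F\in[0,\sigma]$ up to step $t$. Then the earlier values of $w$ are nonnegative, and (4) gives

$$2\sum_{j<t}w_j\le v_t^2\le\sigma^2.$$

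So the blocks at step $t$ are bounded independently of $t$ and of small $\eta$. By (3), $\eta r_t\le F_{t+1}-F_t\le C\eta r_t\le r_t$. Hence $F$ stays in $[0,\sigma]$ and $r_t\le(1-\eta)^t\sigma$.

The second-order terms in (4) therefore sum to $O(\eta)$. If $a_i$ are the values at the start of the stage, the final value $u$ of $v^2$ satisfies

$$u\prod_i\big(a_i^2+u+O(\eta)\big)=\sigma^2.$$

The flow satisfies the same equation without the error terms, and that equation has a unique positive root. ∎

**Lemma A.3.** *Let $0<\eta\sigma^2s\le1-\delta$. Suppose a stage starts with $a_i\ge1$, $v=0$ and $\rho:=\eta p<1$. Using the starting values, put*

$$q=1-\rho,\qquad \chi=\eta\sigma^2Q,\qquad \zeta=\sigma^2sq/p.$$

*If $\zeta\le\zeta_0(\delta)$, the stage converges to $F=\sigma$. Its final values satisfy $0\le\log(a_i^+/a_i)=O(\zeta/s)$, $\rho^+<1$, and*

$$\rho^+-\rho=(1+O(\zeta))\,\frac{2\rho\chi}{\rho+\chi}\cdot\frac{q}{1+q}.\tag{8}$$

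*The implied constants depend only on $\delta$.*

*Proof.* Put $\nu=\rho+\chi\in(0,2-\delta)$. Then $|1-\nu|\le1-\delta\nu/2$, and

$$\chi q\le\eta\sigma^2sq=\rho\zeta\le\nu\zeta.\tag{9}$$

Let $\varepsilon_t=r_t/\sigma$, so that $w_t=\eta\sigma^2\varepsilon_t(1-\varepsilon_t)$. The first step has $w_0=0$ and gives $\varepsilon_1=q$. We claim that

$$|\varepsilon_t|\le q(1-\delta\nu/4)^{t-1}\qquad(t\ge1).\tag{10}$$

Assume (10) up to step $t$. Then

$$\sum_{j=1}^t|\varepsilon_j|=O(q/\nu),\qquad \sum_{j=1}^t|w_j|=O(\eta\sigma^2q/\nu)=O(\zeta/s).\tag{11}$$

Each block has therefore changed by a factor $1+O(\zeta/s)$. It follows that

$$\eta p_t=\rho(1+O(\zeta)),\qquad g_t-1=\chi\varepsilon_t(1-\varepsilon_t)(1+O(\zeta)).$$

By (3), $1-\varepsilon_{t+1}=\big(1-\varepsilon_t(1-\eta p_t)\big)g_t$. Using $|\varepsilon_t|\le q$ and then (9), we get

$$\varepsilon_{t+1}=\varepsilon_t\big(1-\nu+O(\nu\zeta+\chi q)\big)=\varepsilon_t\big(1-\nu+O(\nu\zeta)\big).\tag{12}$$

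For small $\zeta_0$ this proves (10), and hence convergence.

Now sum $\varepsilon_t-\varepsilon_{t+1}$ and $\varepsilon_t^2-\varepsilon_{t+1}^2$ over $t\ge1$. By (11) and (12),

$$\sum_{t\ge1}\varepsilon_t=(1+O(\zeta))\frac q\nu,\qquad \sum_{t\ge1}\varepsilon_t^2=(1+O(\zeta))\frac{q^2}{\nu(2-\nu)}.$$

Since $2-\nu=1+q-\chi\ge\delta$ and $\chi q\le\zeta$, we have $q/(2-\nu)=q/(1+q)+O(\zeta)$. Thus

$$\sum_tw_t=(1+O(\zeta))\frac{\eta\sigma^2q}{\nu(1+q)}.$$

Comparison with (11) shows that $\sum_t|w_t|=O(\sum_tw_t)$. Hence

$$\log(a_i^+/a_i)=(1+O(\zeta))\,a_i^{-2}\sum_tw_t,$$

which is positive and $O(\zeta/s)$. Summing over $i$ gives

$$\log(\rho^+/\rho)=(1+O(\zeta))\frac{2\chi q}{\nu(1+q)}=O(\zeta),$$

and exponentiating gives (8).

Finally, $2\rho\chi/(\rho+\chi)\le2\chi/(1+\chi)\le1-\delta/2$. So $\rho^+-\rho<q$ when $\zeta_0$ is small. ∎

**Lemma A.4.** *For large $S$ and $0\le\eta\sigma^2S\le1-\delta$, all stages converge. The end-of-stage values of each block are nondecreasing and lie in $[1,C]$, where $C=C(\sigma,\delta)$. Moreover, uniformly in $\eta$,*

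$$\eta P_S<1,\qquad \frac1{P_s}\le\frac C{s^2}+\eta\quad(1\le s\le S),\qquad P_S\sim\frac{\psi(\eta\sigma^2S^2)}\eta.$$

*Proof.* For $\eta=0$, use Lemma A.1 and $a_i^2\le1+\sum_s\sigma^2/P_s$.

Let $\eta>0$ and put $D_s=P_s/(1-\eta P_s)$, so that $1/P_s=1/D_s+\eta$. We show by induction that, for $s_0\le s\le S$,

$$\eta P_s<1,\qquad D_s\ge\sigma^2s^2/16,\qquad P_s\le2\sigma^2s^2.\tag{13}$$

For any large fixed $s_0$, Lemmas A.1 and A.2 give the base case once $S$ is large.

Assume (13) for $s-1$. In stage $s$ we have $\zeta=\sigma^2s/D_{s-1}=O(1/s)$, and $Q=s-O(\log s)$ by (2). Choose $s_0$ so that $\zeta\le\min\{\zeta_0,1\}$, $Q\ge s/2$, and the factor $1+O(\zeta)$ in (8) lies in $[1/2,2]$. Lemma A.3 then gives $\eta P_s<1$ and $P_s-P_{s-1}\le2\sigma^2s$. Together with (9), it also gives

$$\eta(D_s-D_{s-1})\ge\frac{\rho^+-\rho}{q^2}\ge\frac{\chi}{2(q+\chi q/\rho)}\ge\frac\chi4\ge\frac{\eta\sigma^2s}8.$$

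This proves (13). The blocks stay bounded because their logarithms increase by $O(s^{-2})$ in stage $s$.

For the asymptotic formula, by passing to subsequences it suffices to treat two cases.

*Case 1: $\eta S\to0$.* In stage $s>s_0$ we have $\chi/\rho\le\zeta+\eta\sigma^2s$ and $(\rho^+-\rho)/q=O(\eta S)$. Since $\Psi'(\rho)=(1+q)/q$, equation (8) gives

$$\Psi(\eta P_s)-\Psi(\eta P_{s-1})=2\eta\sigma^2s\Big(1+O\Big(\frac{\log s}s+\eta S\Big)\Big).$$

Also $\Psi(\eta P_{s_0})=O(\eta)$. Summing yields $\Psi(\eta P_S)\sim\eta\sigma^2S^2$. As $\psi$ is increasing and concave with $\psi(0)=0$, applying it preserves asymptotic equivalence.

*Case 2: $\eta S$ is bounded away from zero.* Apply Case 1 to the first $S'=\lfloor S^{3/4}\rfloor$ stages. Since $\eta S'^2\to\infty$, we get $\eta P_{S'}\to1$. Hence $\eta P_S\to1$, and also $\psi(\eta\sigma^2S^2)\to1$. ∎

**Progressive training.** Apply Lemma A.4 to each mode with nonzero target, and let $\sigma=\sigma_1$ again. By (2), $\Lambda_{11}=P_S^{[1]}+(1-o(1))\sigma^2S$. This is the lower bound in (1).

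For the upper bound, use $\Pi_i^{[j]}\ge P_i^{[j]}$ and $\Pi_{i-1}^{[l]}\le\min\{C^{2i},P_S^{[l]}\}$. Splitting the sum in (6) at a fixed index $N$ gives

$$\Lambda_{jl}\le P_S^{[l]}+O_N(1)+\sigma^2P_S^{[l]}\sum_{N<i\le S}\Big(\frac C{i^2}+\eta\Big)\le\Big(1+\frac{C\sigma^2}N\Big)P_S^{[l]}+\sigma^2S+O_N(1).$$

Since $\psi$ is increasing, $P_S^{[l]}\le(1+o(1))P_S^{[1]}$. Letting $S\to\infty$ and then $N\to\infty$ proves (1).

**End-to-end training.** Within one mode, all blocks have a common value $a$. Suppose $F\in[0,\sigma]$ up to step $t$. By (3) and (4),

$$\log p_t\le2S\sum_{j<t}w_j\le Sv_t^2\le\sigma^2S/p_t.$$

Thus $p_t=O(S/\log S)$, and $\eta p_t\le\delta$ for large $S$. Put $y=(1-\delta)r_t/\sigma$. Then $g_t\le e^{Sw_t}\le e^y$, and

$$F_t+\eta r_t\le F_{t+1}\le\sigma(1-y)e^y\le\sigma.$$

By induction the iterates converge monotonically to $F=\sigma$.

Let $v$ and $p$ denote the final values. Each increment of the head is at most $\eta\sigma\sqrt p=\eta pv$, so $\sum_t(\Delta v_t)^2\le\eta pv^2=o(v^2)$. Also $w_t\le\eta\sigma^2=o(1)$. Hence (4) gives $v^2=(1+o(1))(a^2-1)$. For the flow, $v^2=a^2-1$ holds exactly and gives the same bound on $p$.

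Let $a_*,v_*,p_*$ belong to the mode with the largest $a$. Every mode has $v^2\le(1+o(1))v_*^2$. The $i$-th term of (6), including its factor $\sigma_j^2$, is therefore at most $(1+o(1))v_*^2p_*\le(1+o(1))\sigma_1^2$. So every eigenvalue is at most $(1+o(1))\sigma_1^2S$. The matching lower bound follows from $\Lambda_{11}\ge\sigma_1^2Q$ and (2). ∎

### A.4. Proof of Corollary 3.4

By (6), the nonzero eigenvalues are $\Lambda_{11}$ and

$$\mu=1+\sigma^2\sum_{i\le S}1/\Pi_i^{[1]}\le\Lambda_{11}.$$

After progressive training, Lemma A.4 gives $1\le\mu\le1+\sigma^2\sum_i(C/i^2+\eta)=O(1)$.

After end-to-end training, $\Pi_i^{[1]}=p^{i/S}$ with $p\le S$ for large $S$. Hence $\Pi_i^{[1]}\le e$ for $i\le S/\log S$, and $\mu=\Omega(S/\log S)$.

The bounds on $\kappa$ follow from Theorem 3.3 and $\psi(y)=\Theta(\min\{y,1\})$. ∎

## B. Proofs of the Remaining Extensions

Differentiating the model in the direction of its own head gives, for any activation,

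$$\lambda_s\ge\|\mathcal M^s\|_n^2/\|V_s\|_F^2.\tag{14}$$

### B.1. Proof of Theorem 4.1

For any loss of the product, the gradient formulas give $\dot W_iW_i^\top=W_{i+1}^\top\dot W_{i+1}$, where the head counts as the top layer. Thus $W_iW_i^\top-W_{i+1}^\top W_{i+1}$ is constant while both layers are present.

Let $V_i$ denote the final value of the $i$-th head, and let $u_i=\|V_i\|_F^2$. At the end of stage $i$ we have $W_iW_i^\top=I+V_i^\top V_i$, and the next block starts orthogonal. Therefore, at the end of stage $S$,

$$W_SW_S^\top=I+V_S^\top V_S,\qquad W_iW_i^\top=W_{i+1}^\top W_{i+1}+V_i^\top V_i\quad(i<S).$$

The blocks are square, so downward induction shows that $W_iW_i^\top-I$ is positive semidefinite with trace $\sum_{j=i}^Su_j$. Hence $\det(W_iW_i^\top)\ge1+\sum_{j=i}^Su_j$.

Perturbing only the head gives

$$\lambda_S\ge\|W_{S:1}\Sigma^{1/2}\|_2^2\ge\det(W_{S:1}\Sigma W_{S:1}^\top)^{1/d}.$$

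By (14), $u_j\ge\sigma^2/\lambda_j$. Combining these bounds,

$$d\log\lambda_S\ge\log\det\Sigma+\sum_{i=1}^S\log\Big(1+\sigma^2\sum_{j=i}^S\frac1{\lambda_j}\Big).\tag{15}$$

Suppose $\lambda_j\le Kj^2$ for all large $j$. For large $i$, the inner sum in (15) is at least $K^{-1}\big(1/i-1/(S+1)\big)$. The right side is then at least $(\sigma^2/K)\log S-O(1)$, while the left side is at most $2d\log S+O(1)$. Thus $K\ge\sigma^2/(2d)$.

Next let $\bar\lambda=\max_{s\le S}\lambda_s$. We may assume $\bar\lambda\le S^2$. Keeping the terms $i\le\lceil S/2\rceil$ in (15) gives

$$\frac S2\log\Big(1+\frac{\sigma^2S}{2\bar\lambda}\Big)=O(\log S).$$

Hence $\bar\lambda=\Omega(S^2/\log S)$.

For end-to-end training, the conserved quantities give $W_iW_i^\top=W_{i+1}^\top W_{i+1}$ for $i<S$ and $W_SW_S^\top=I+V_S^\top V_S$. It follows that $W_{S:1}W_{S:1}^\top=(I+V_S^\top V_S)^S$.

Put $v=\|V_S\|_2$ and $p=(1+v^2)^S$. Then $\|W_i\|_2^2=1+v^2$ and $\|V_SW_{S:1}\|_2^2=v^2p$. Cauchy–Schwarz over the layers gives

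$$\lambda\le\|\Sigma\|_2(p+Sv^2p)\le\|\Sigma\|_2(1+2Sv^2p).\qquad∎$$

### B.2. Proof of Theorem 4.2

All matrix norms in this subsection are Frobenius norms. We use the chain rule of Davis et al. (2020, Theorem 5.8). If $F$ is locally Lipschitz and semialgebraic and $\mathbf x(t)$ is absolutely continuous, then for almost every $t$ we have $\frac d{dt}F(\mathbf x)=\langle\xi,\dot{\mathbf x}\rangle$ for all $\xi\in\partial F(\mathbf x)$. In our setting this gives $\dot F=\|\dot{\mathbf x}\|^2$.

Write $F=\min_\pi\langle V,H_\pi\rangle$, where $V$ is the current head and the finitely many matrices $H_\pi$ depend continuously on the blocks. Define the margin of the features by

$$\gamma=\max_{\|U\|=1}\min_\pi\langle U,H_\pi\rangle.$$

**Lemma B.1.** *Suppose a stage starts with $\gamma=\gamma_0>0$ and $\|W_i\|^2=N_i$. It ends in finite time, and the final value $u$ of $\|V\|^2$ satisfies*

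$$\frac{\sigma^2}u\ge\gamma_0^2\prod_{i\le s}\Big(1+\frac u{N_i}\Big).$$

*At the end of the stage, $\|W_i\|^2=N_i+u$ and $\gamma\ge\sigma/\sqrt u$.*

*Proof.* The function $F$ is positively homogeneous of degree one in each layer $A\in\{W_1,\dots,W_s,V\}$. Euler's identity holds at points of differentiability and passes to limits and convex combinations of gradients. Hence $\langle\dot A,A\rangle=F$ almost everywhere, and $\|W_i\|^2=N_i+\|V\|^2$.

The same limiting argument shows that $\dot V$ lies in the convex hull of the $H_\pi$. Thus $\|\dot V\|\ge\gamma$. As $t\downarrow0$ we therefore have $\dot F\ge\|\dot V\|^2\ge(\gamma_0-o(1))\|\dot V\|>0$. So $F>0$ for $t>0$, and $\liminf_{t\downarrow0}F/\|V\|\ge\gamma_0$.

For almost every $t>0$, Cauchy–Schwarz gives

$$\frac d{dt}\log F=\sum_A\frac{\|\dot A\|^2}F\ge\sum_A\frac F{\|A\|^2}=\sum_A\frac d{dt}\log\|A\|.$$

Integrating yields

$$\frac{F^2}{\|V\|^2}\ge\gamma_0^2\prod_{i\le s}\Big(1+\frac{\|V\|^2}{N_i}\Big).$$

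In particular, the parameters are bounded while $F\le\sigma$, and $\dot F\ge F^2/\|V\|^2\ge\gamma_0^2$. So $F$ reaches $\sigma$ in finite time. Taking $U=V/\|V\|$ in the definition of $\gamma$ gives the last claim. ∎

We now prove the theorem. Let $u_s$ be the final value of $\|V_s\|^2$, let $M_s=\sigma^2/u_s$, and let $M_0$ be the initial value of $\gamma^2$. Appending an identity block preserves $\gamma$. Lemma B.1 therefore applies to every stage and gives

$$M_s\ge M_{s-1}\prod_{i\le s}\Big(1+\frac{u_s}{N_i}\Big),\qquad\text{so}\qquad M_s-M_{s-1}\ge\sigma^2\,\frac{M_{s-1}}{M_s}\sum_{i\le s}\frac1{N_i}.\tag{16}$$

Here the $N_i$ are taken at the start of stage $s$. Multiplying the first inequality over the earlier stages shows that $\prod_{i\le s}N_i\le Cm^sM_{s-1}$, where $C$ depends only on the initial first block and the data.

By (14), $\lambda_S\ge M_S$. We may thus assume $M_S\le\sigma^2S^2$. Since $M_s$ is nondecreasing, AM–GM gives $\sum_{i\le s}1/N_i\ge(1-o(1))s/m$ uniformly for $\sqrt S\le s\le S$.

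Sum (16) over these $s$, and use $M_{s-1}/M_s\ge1-\log(M_s/M_{s-1})$:

$$M_S\ge(1-o(1))\frac{\sigma^2}m\Big(\sum_{\sqrt S\le s\le S}s-S\log\frac{M_S}{M_0}\Big)=(1-o(1))\frac{\sigma^2S^2}{2m}.\qquad∎$$

### B.3. Proof of Theorem 4.4

**Reduction to orthogonal heads.** After changes of basis that do not depend on the heads, $W_1$ starts as the inclusion of the first $d$ coordinates and the other blocks start at $I$. The span of these coordinates and the $S$ initial heads is invariant under training. Restricting to it leaves the kernel (5) unchanged.

Identify this span with $\mathbb R^{d+S}$ by Gram–Schmidt. As $m\to\infty$, the $s$-th initial head tends in probability to $\beta\mathbf e_{d+s}$. We first analyze this limiting initialization, taking $\Phi=\sigma\mathbf e_1^\top$.

**Monotonicity.** Write the current head as a column $v$, and put

$$h_i=W_{i:1}\mathbf e_1,\qquad b_i=W_{s:i+1}^\top v,\qquad F=\langle v,h_s\rangle,\qquad r=\sigma-F.$$

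Coordinates $2,\dots,d$ are never updated, and coordinate $d+s$ is untouched before stage $s$. Thus each stage starts at $F=0$. The flow is

$$\dot v=rh_s,\qquad \dot W_i=r\,b_ih_{i-1}^\top\quad\text{for trained blocks}.$$

Moreover $\dot r=-Kr$, where $K=\|h_s\|^2+\sum_{i\text{ trained}}\|b_i\|^2\|h_{i-1}\|^2$.

So $r>0$, and all entries of all parameters are nonnegative and nondecreasing. Since $K\ge1$, we have $r\to0$. The path has length $\int_0^\sigma dF/\sqrt K<\infty$, so the stage converges.

**Progressive training.** Let $P_s$ be the final value of $\|h_s\|^2$ in stage $s$, with $P_0=1$, and put $\Delta=P_s-P_{s-1}$. The newest block is always trained, so $\dot h_s\ge rP_{s-1}v$ entrywise. Hence

$$\tfrac d{dt}\|h_s\|^2\ge2rFP_{s-1}=P_{s-1}\tfrac d{dt}\|v\|^2.$$

Let $\tilde h$ and $\tilde v$ be the increments of $h_s$ and $v$ over the stage. These increments and the initial vectors are nonnegative, so $\|\tilde h\|^2\le\Delta$ and $\|\tilde v\|^2\le\Delta/P_{s-1}$. At the end of the stage,

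$$\sigma=\beta\langle\mathbf e_{d+s},\tilde h\rangle+\langle\tilde v,h_s\rangle\le\sqrt\Delta\,\big(\beta+\sqrt{P_s/P_{s-1}}\big).$$

If $P_s>2P_{s-1}$, then $\Delta>1$. In either case,

$$\Delta\ge c:=\min\{1,\sigma^2/(\beta+\sqrt2)^2\}.$$

By monotonicity, the final model has $\|h_{i-1}\|^2\ge P_{i-1}\ge ci$ and $\|b_i\|\ge\beta$. Therefore

$$\lambda_S\ge\sum_{i\le S}\|b_i\|^2\|h_{i-1}\|^2\ge\frac{c\beta^2S(S+1)}2>\frac{c\beta^2S^2}2.$$

**End-to-end training.** Here $K\ge S\beta^2$, so the path has length at most $\sigma/(\beta\sqrt S)$. By Cauchy–Schwarz, the displacements of the blocks have norms summing to at most $\sigma/\beta$. Any product of distinct block norms is thus at most $e^{\sigma/\beta}$, and $\|v\|\le\beta+\sigma/\beta$. Hence

$$\lambda_S^{\rm e2e}\le e^{2\sigma/\beta}\big(1+S(\beta+\sigma/\beta)^2\big).$$

**Return to finite width.** At each limit point above, the kernel (5) is at least $W_{s:1}^\top W_{s:1}\succeq I$. In a neighborhood of that point, the excess loss $f$ therefore satisfies $\|\nabla f\|^2\ge f$. While a trajectory stays in this neighborhood, its length is at most $2\sqrt f$, evaluated at its starting point. Trajectories that come sufficiently close to the limit point thus converge to a nearby minimizer.

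Finite-time flows depend continuously on their initial values. It follows that the end point of each stage is continuous in the initial heads at the limiting initialization, and the same holds for the baseline. There are finitely many stages and $\lambda$ is continuous. Both bounds therefore hold with probability tending to one, after enlarging the constant in the upper bound. ∎
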